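# Bounds on the number of objective weights at Pareto solutions of nonsmooth biobjective problems with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the objective weights at a Pareto solution depend on the branch of the equilibrium constraints. We assume locally Lipschitz objectives, finite convexificators that represent the directional derivatives, Gâteaux differentiable equality and complementarity constraints, and an Abadie-type constraint qualification. Let the set of normalized multipliers have dimension at most $\delta$. For two objectives, we prove that $2^{3\delta/2}$ positive weight vectors serve all branches, regardless of the number of constraints. The proof shows that a random extreme weight of a random branch serves any prescribed branch with an explicit probability $\pi_\delta\ge 2^{-3\delta/2}$. No data-independent choice of branches and endpoints guarantees a larger probability. We also construct linear problems that need $33^{\lfloor\delta/5\rfloor}2^{\delta \bmod 5}$ weight vectors. Thus the natural candidate $2^\delta$ is too small by an exponential factor.

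Keywords: Equilibrium Constraints, Pareto Optimality, Upper Convexificator, Lagrange Multipliers, Colorful Helly Theorem

2020 MSC: 90C29, 90C33, 49J52, 52A35

## 1 Introduction

We consider the multiobjective optimization problem with equilibrium constraints (MOMPEC)

$$\min\ c(z)=(c_1(z),\dots,c_r(z))\quad\text{s.t.}\quad z\in\Omega, \tag{1.1}$$

where $r\ge2$ and

$$\Omega:=\{z\in\mathbb R^n\mid a(z)\le0,\ b(z)=0,\ A(z)\ge0,\ B(z)\ge0,\ \langle A(z),B(z)\rangle=0\}.$$

At a feasible point, let $\beta$ be the set of indices at which both $A_i$ and $B_i$ vanish. Choosing, for each $i\in\beta$, which of the two is kept at zero gives $2^{|\beta|}$ branches.

For one smooth objective, B-stationarity means that each branch has a multiplier. Under the MPEC linear independence constraint qualification (MPEC-LICQ), one multiplier serves all branches [11]. Branchwise multipliers under weaker assumptions are studied in [4, 5, 6, 12], and random branches are used in [8] to compute B-stationary points. Pareto stationarity for smooth MOMPEC was developed in [13, 14]. Ansari Ardali, Zeinali and Shirdel [1] treated the nonsmooth case by upper convexificators, with emphasis on the positivity of the objective weights. The proof of their Theorem 3.10 works on one fixed branch and seeks one weight vector for it.

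Our purpose is to find out how far such a rule can be improved if the weights are to serve every branch. To our knowledge, the published conditions give only the bound $2^{|\beta|}$ on the number of weight vectors needed. Let the normalized multiplier set have dimension at most $\delta\ge1$, and put

$$\pi_\delta:=2^{-\delta-1}\left(2^{-\lfloor\delta/2\rfloor}+2^{-\lceil\delta/2\rceil}\right)\ \ge\ 2^{-3\delta/2}.$$

We work at a Pareto solution satisfying the polyhedrality assumption (P) below and the generalized Abadie constraint qualification for MOMPEC. The results are as follows.

- For two objectives, at most $1/\pi_\delta$ weight vectors serve all branches. For any number of objectives, at most $1/\pi_\delta$ vectors occur as the only weight of some branch (Corollary 3.8). A direct use of Helly's theorem would give $4^\delta$.
- For two objectives, $\pi_\delta$ is exactly the largest probability of serving a prescribed branch that can be guaranteed by computing one extreme weight, when the branch and the endpoint are chosen independently of the data (Theorems 3.7 and 3.9).
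- For every $2\le r\le\delta+1$, there are linear problems that need $33^{\lfloor\delta/5\rfloor}2^{\delta\bmod5}$ weight vectors (Theorem 3.11).

Products of one-dimensional examples give $2^\delta$, and one might expect this to be the answer. The last result shows that it is not.

Section 2 fixes the notation and assumptions. Section 3 contains the optimality conditions, the bounds and the examples. Section 4 states what remains open.

## 2 Preliminaries

We write $\operatorname{co}$, $\operatorname{pos}$ and $\operatorname{cl}$ for the convex hull, the convex conic hull containing the origin, and the closure. The negative polar cone of $S$ is $S^-$. The contingent cone and the cone of feasible directions are $\mathcal T(S,z)$ and $\mathcal D(S,z)$.

Fix $\bar z\in\Omega$, and let $\mathcal I_a:=\{i\mid a_i(\bar z)=0\}$. Let $\alpha$, $\beta$ and $\gamma$ consist of the indices at which, respectively, only $A_i$, both $A_i$ and $B_i$, and only $B_i$ vanish at $\bar z$. Gradients and convexificators are taken at $\bar z$. We use the following assumption.

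**(P)** Each $c_k$ is locally Lipschitz near $\bar z$ and directionally differentiable at $\bar z$. There are finite upper convexificators such that, for all $d$,

$$c_k'(\bar z;d)=\max_{\xi\in\partial^*c_k}\langle\xi,d\rangle,\qquad a_i^-(\bar z;d)=\max_{\xi\in\partial^*a_i}\langle\xi,d\rangle\quad(i\in\mathcal I_a),$$

where $a_i^-$ is the lower Dini derivative. The functions $b_j,A_i,B_i$ are Gâteaux differentiable at $\bar z$.

Under (P), define

$$\mathcal N:=\operatorname{pos}\bigcup_{i\in\mathcal I_a}\partial^*a_i+\operatorname{span}\{\nabla b_j\ (\text{all }j),\ \nabla A_i\ (i\in\alpha),\ \nabla B_i\ (i\in\gamma)\}.$$

The MOMPEC linearizing cone of [1] is then

$$\mathcal L:=\left\{d\in\mathcal N^-\ \middle|\ c_k'(\bar z;d)\le0\ \ \forall k,\quad \min\{\langle\nabla A_i,d\rangle,\langle\nabla B_i,d\rangle\}=0\ \ \forall i\in\beta\right\}.$$

Put $Q^k:=\{z\in\Omega\mid c_j(z)\le c_j(\bar z),\ j\ne k\}$ and $Q:=\bigcap_kQ^k$. We recall three constraint qualifications from [1]:

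- MOMPEC-Z-CQ: $\mathcal L\subseteq\operatorname{cl}\mathcal D(Q,\bar z)$;
- MOMPEC-GA-CQ: $\mathcal L\subseteq\mathcal T(Q^k,\bar z)$ for all $k$;
- MOMPEC-GG-CQ: $\mathcal L\subseteq\operatorname{cl}\operatorname{co}\mathcal T(Q^k,\bar z)$ for all $k$.

Each implies the next, and the first holds whenever $Q=\bar z+\mathcal L$. For differentiable constraints, MPEC-LICQ means that the gradients of all $a_i,b_j,A_i,B_i$ vanishing at $\bar z$ are linearly independent.

Besides the Farkas lemma, we use two classical results.

- **Helly's theorem** [10]. If finitely many convex subsets of $\mathbb R^d$ have empty intersection, then so do some at most $d+1$ of them.
- **The Hartman–Stampacchia theorem** [7]. If $P\subseteq\mathbb R^d$ is nonempty, compact and convex, and $F:P\to\mathbb R^d$ is continuous, then some $p\in P$ satisfies $\langle F(p),q-p\rangle\le0$ for all $q\in P$.

## 3 Pareto optimality conditions and the number of weights

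**Definition 3.1.** Let (P) hold. The multiplier set $\Lambda$ consists of all $(\lambda,u,v)\in\mathbb R^r\times\mathbb R^\beta\times\mathbb R^\beta$ such that $\lambda_k>0$ for all $k$, $\sum_k\lambda_k=1$, and

$$\sum_{i\in\beta}(u_i\nabla A_i+v_i\nabla B_i)\in\sum_{k=1}^r\lambda_k\operatorname{co}\partial^*c_k+\mathcal N. \tag{3.1}$$

A *branch* is a vector $\sigma\in\{0,1\}^\beta$. It keeps $B_i$ at zero if $\sigma_i=0$, and $A_i$ at zero if $\sigma_i=1$. Its multipliers form the set

$$\Lambda_\sigma:=\{(\lambda,u,v)\in\Lambda\mid u_i\ge0\text{ if }\sigma_i=0,\quad v_i\ge0\text{ if }\sigma_i=1\}.$$

A weight vector $\lambda$ *serves* $\sigma$ if $(\lambda,u,v)\in\Lambda_\sigma$ for some $u,v$. It is *forced* if it is the only weight vector serving some branch. We denote by $N(\bar z)$ the least number of weight vectors that together serve all branches.

The set $\Lambda$ is convex. For differentiable data, $\dim\Lambda\le r-1+\kappa$, where $\kappa$ is the number of active constraint gradients minus their rank. Each additional element in a convexificator of an objective increases this estimate by one. If some $\Lambda_\sigma$ is nonempty, then $\bar z$ is GPA-stationary in the sense of [1].

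The next proposition follows the standard branchwise argument of [1, 4].

**Proposition 3.2.** Let $\bar z$ be a Pareto optimal solution satisfying (P). Suppose that MOMPEC-GA-CQ holds, or that MOMPEC-GG-CQ holds and all $c_k'(\bar z;\cdot)$ are linear. Then $\Lambda_\sigma\neq\emptyset$ for every branch $\sigma$.

*Proof.* Pareto optimality gives $c_k\ge c_k(\bar z)$ on $Q^k$. By the Lipschitz property, $c_k'(\bar z;\cdot)\ge0$ on $\mathcal T(Q^k,\bar z)$. In the linear case this extends to the closed convex hull. Under either hypothesis, therefore, all $c_k'(\bar z;\cdot)$ vanish on $\mathcal L$.

Fix $\sigma$ and consider the following finite linear system in $(d,t)$:

$$d\in\mathcal N^-,\qquad \langle\xi,d\rangle\le t_k\le0\quad(\xi\in\partial^*c_k,\ 1\le k\le r),$$

$$\langle\nabla A_i,d\rangle\ge0=\langle\nabla B_i,d\rangle\quad(\sigma_i=0),\qquad \langle\nabla B_i,d\rangle\ge0=\langle\nabla A_i,d\rangle\quad(\sigma_i=1).$$

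Each solution has $d\in\mathcal L$, and hence $t=0$. Apply the Farkas lemma to the consequence $\sum_kt_k\ge0$. Let $\theta_{k\xi}\ge0$ and $s_k\ge0$ be the multipliers of $\langle\xi,d\rangle\le t_k$ and $t_k\le0$. Comparing coefficients of $t_k$ gives $\lambda_k:=\sum_\xi\theta_{k\xi}=1+s_k>0$. Comparing coefficients of $d$ gives (3.1) with the signs required by $\sigma$. It remains to divide by $\sum_k\lambda_k$. $\Box$

The finiteness in (P) cannot simply be omitted.

**Example 3.3.** In $\mathbb R^4$, let $c_1=z_1$, $c_2=\sqrt{z_1^2+z_2^2}-z_2$, $A=z_3$ and $B=z_4$. The origin is Pareto optimal. Both $Q$ and $\mathcal L$ equal $\{z\in\Omega\mid z_1=0,\ z_2\ge0\}$, so MOMPEC-Z-CQ holds.

Take the subdifferentials as convexificators. In the first two coordinates, stationarity requires $(-\lambda_1/\lambda_2,0)$ to lie in the closed unit disc centered at $(0,-1)$. This is impossible for positive weights. In particular, [1, Theorem 3.10] needs an additional assumption.

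We now pass to a geometric description of the multiplier sets.

**Definition 3.4.** A *paired system* in $\mathbb R^d$ consists of a convex set $K$ and finitely many pairs $(f_i^0,f_i^1)$, $i\in\beta$, of affine functions. For $\sigma\in\{0,1\}^\beta$, put

$$P_\sigma:=\{p\in K\mid f_i^{\sigma_i}(p)\ge0\ \ \forall i\in\beta\}.$$

The system is *complete* if all $P_\sigma$ are nonempty. A point $p$ is *pinned* if $P_\sigma=\{p\}$ for some $\sigma$.

Under Proposition 3.2, the set $\Lambda$ with the pairs $(u_i,v_i)$ is a complete paired system. The next lemma gives a converse.

**Lemma 3.5.** Consider a complete paired system in $\mathbb R^\delta$ in which $K$ is a polytope. Let $\varphi$ be a nonconstant affine function, and let $2\le r\le\delta+1$. Then there is a problem (1.1) with $r$ objectives and linear data such that:

(i). The origin is Pareto optimal and satisfies MOMPEC-Z-CQ. If $r=\delta+1$, it also satisfies MPEC-LICQ.

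(ii). An affine map sends $K$ onto $\Lambda$ and each $P_\sigma$ onto $\Lambda_\sigma$. Under this map, $\lambda_1$ is a strictly increasing affine function of $\varphi$, and all $\lambda_k\ge1/(2r)$.

*Proof.* Choose affine coordinates $t$ in which $t_1$ is a strictly increasing affine function of $\varphi$. After scaling and translating them, all components of

$$\lambda(t):=\Big(t_1,\dots,t_{r-1},\,1-\sum_{k<r}t_k\Big)$$

are at least $1/(2r)$ on $K$. Write $K=\{t\mid e_j(t)\ge0\ \forall j\}$ with affine functions $e_j$. For $z=(x,y,w)$, define linear functions $L_0,\dots,L_\delta$ by

$$L(t,z):=\sum_{i\in\beta}\big(f_i^0(t)x_i+f_i^1(t)y_i\big)+\sum_je_j(t)w_j=L_0(z)+\sum_{k=1}^\delta t_kL_k(z).$$

Take $c_k:=L_0+L_k$ for $k<r$ and $c_r:=L_0$. The constraints are given by $a:=-w$, $b:=(L_r,\dots,L_\delta)$, $A:=x$ and $B:=y$.

Every $z\in\Omega$ lies on some branch $\sigma$. For $t\in P_\sigma$, we have $\langle\lambda(t),c(z)\rangle=L(t,z)\ge0$. Hence the origin is Pareto optimal. Moreover, $Q=\mathcal L$. If $r=\delta+1$, there are no equality constraints and MPEC-LICQ holds.

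Finally, denote the coefficients of the equality constraints in (3.1) by $t_r,\dots,t_\delta$. Comparing the coefficients of $x,y,w$ shows that the multipliers are exactly the vectors $(\lambda(t),f^0(t),f^1(t))$ with $t\in K$. This proves (ii). $\Box$

The following lemma combines two known features. The vanishing of one multiplier in each exceptional pair is piecewise M-stationarity [6, 12]. For some unspecified branch, the bound on the number of exceptional pairs comes from Lovász's colorful Helly argument [2, 9]. We need this bound on every prescribed branch.

**Lemma 3.6.** In a complete paired system in $\mathbb R^d$, for every $\sigma$ there are $p\in P_\sigma$ and $E\subseteq\beta$ with $|E|\le d$ such that

$$f_i^{\sigma_i}(p)=0\quad(i\in E),\qquad f_i^0(p)\ge0,\ \ f_i^1(p)\ge0\quad(i\notin E).$$

In particular, $p\in P_\tau$ whenever $\tau$ agrees with $\sigma$ on $E$.

*Proof.* Replacing $K$ by the convex hull of one point from each $P_\tau$, we may assume that $K$ is compact. Put $U_i:=f_i^{\sigma_i}+\varepsilon_i$ and $V_i:=f_i^{1-\sigma_i}$. Here the $\varepsilon_i>0$ are chosen so that no $d+1$ of the functions $U_i$ have a common zero. Such choices exist arbitrarily near zero, because the excluded vectors $\varepsilon$ lie in finitely many proper affine subspaces.

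Let $P:=\{p\in K\mid U_i(p)\ge0\ \forall i\}$ and $V_i^-:=\max\{-V_i,0\}$. Apply the Hartman–Stampacchia theorem on $P$ to

$$F(p):=\sum_{i\in\beta}U_i(p)\,V_i^-(p)\,\nabla V_i.$$

For the resulting point $p$, put $E:=\{i\mid U_i(p)=0\}$. Then $|E|\le d$.

By completeness, some $q\in K$ satisfies $U_i(q)\ge0$ for $i\in E$ and $V_i(q)\ge0$ for $i\notin E$. Thus $p+s(q-p)\in P$ for small $s>0$, and

$$0\ge\langle F(p),q-p\rangle=\sum_{i\notin E}U_i(p)V_i^-(p)\big(V_i(q)-V_i(p)\big)\ge\sum_{i\notin E}U_i(p)\,V_i^-(p)^2 .$$

Therefore $V_i(p)\ge0$ for all $i\notin E$. Now let $\varepsilon\to0$ along a sequence on which $E$ is constant and $p$ converges. $\Box$

For the branch used in [1], the lemma gives a GPA-multiplier that satisfies the strong stationarity sign conditions at all but $\dim\Lambda$ indices. We use it to compare the weights of different branches.

Assume that (P) holds and that all $\Lambda_\sigma$ are nonempty. Fix $\eta>0$ so small that every branch is served by a weight vector with all components at least $\eta$. Fix also a linear function $\phi$ on $\mathbb R^r$, and define

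$$[l_\sigma,h_\sigma]:=\{\phi(\lambda)\mid \lambda\text{ serves }\sigma,\ \ \lambda_k\ge\eta\ \forall k\}. \tag{3.2}$$

This set is a bounded linear image of a polyhedron, so it is a compact interval. Each endpoint is the value of one linear program.

**Theorem 3.7.** In this setting, suppose that $\dim\Lambda\le\delta$. Choose a branch $\tau$ uniformly at random. Independently, let $W$ be $l_\tau$ or $h_\tau$, each with probability $1/2$. Then

$$\Pr\big(W\in[l_\sigma,h_\sigma]\big)\ge\pi_\delta\qquad\text{for every branch }\sigma.$$

*Proof.* We work in the affine hull of $\Lambda$, with the complete paired system given by $K:=\{(\lambda,u,v)\in\Lambda\mid\lambda_k\ge\eta\ \forall k\}$ and the pairs $(u_i,v_i)$. Fix $\sigma$ and put $J:=[l_\sigma,h_\sigma]$.

The half-spaces selected by $\sigma$ have a common point, but none in the convex set $\{p\in K\mid\phi(p)<l_\sigma\}$. By Helly's theorem, there is $T^-\subseteq\beta$ with $|T^-|\le\delta$ such that the inequalities of $\sigma$ indexed by $T^-$ imply $\phi\ge l_\sigma$ on $K$. Similarly, there is $T^+$ with $|T^+|\le\delta$ whose inequalities imply $\phi\le h_\sigma$ on $K$. Put $T:=T^-\cup T^+$.

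Condition on the coordinates of $\tau$ outside $T$. Apply Lemma 3.6 to the branch that agrees with $\sigma$ on $T$ and with $\tau$ outside $T$. We obtain $p$ and $E$ that do not depend on the coordinates of $\tau$ in $T$, and $\phi(p)\in J$. Define

$$k^-:=|E\cap(T\setminus T^-)|,\qquad k^+:=|E\cap(T\setminus T^+)|.$$

The sets $T\setminus T^-$ and $T\setminus T^+$ are disjoint, so $k^-+k^+\le|E|\le\delta$.

Suppose that $\tau$ agrees with $\sigma$ on $T^-\cup(E\cap T)$. Then $l_\tau\ge l_\sigma$ by the choice of $T^-$. Also $p\in P_\tau$, so $l_\tau\le\phi(p)\le h_\sigma$. Hence $l_\tau\in J$ with conditional probability at least $2^{-\delta-k^-}$. In the same way, $h_\tau\in J$ with conditional probability at least $2^{-\delta-k^+}$.

The conditional probability of $W\in J$ is therefore at least $2^{-\delta-1}(2^{-k^-}+2^{-k^+})$. By convexity and $k^-+k^+\le\delta$, this is at least $\pi_\delta$. Averaging over the conditioned coordinates completes the proof. $\Box$

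Counting optimal solutions by sampling constraints is a familiar idea in computational geometry; compare [3]. The saving here comes from dividing the set $E$ between the two endpoints.

**Corollary 3.8.** Let the hypotheses of Proposition 3.2 hold, and let $\dim\Lambda\le\delta$.

(i). If $r=2$, then $N(\bar z)\le1/\pi_\delta\le2^{3\delta/2}$.

(ii). Let $r=2$, $\phi(\lambda)=\lambda_1$, $M:=\lceil2/\pi_\delta\rceil$ and $0<\theta<1$. Then $\lceil M\ln(M/\theta)\rceil$ independent samples $(W,1-W)$ serve all branches with probability at least $1-\theta$.

(iii). For every $r$, there are at most $1/\pi_\delta$ forced weight vectors.

*Proof.* (i). Take $\phi(\lambda)=\lambda_1$. By Theorem 3.7, at most $1/\pi_\delta$ of the intervals (3.2) are pairwise disjoint. Select the smallest right endpoint, discard all intervals containing it, and repeat. The selected points meet all intervals and are endpoints of pairwise disjoint ones.

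(ii). Write $W$ as a nondecreasing function of a uniform variable on $(0,1)$. The preimage of each interval (3.2) is an interval of length at least $2/M$. It therefore contains one of the $M$ intervals $((j-1)/M,j/M)$. The probability that $s$ samples miss at least one of these is at most $Me^{-s/M}$.

(iii). Choose $\phi$ injective on the finite set of forced weights. By Theorem 3.7, $W$ takes each of their values with probability at least $\pi_\delta$. $\Box$

Our first lower bound shows that the constant in Theorem 3.7 is exact, even if other distributions are allowed.

**Theorem 3.9.** Let $\delta\ge1$, $r=2$, $\phi(\lambda)=\lambda_1$ and $\eta=1/4$. Fix any probability distribution on pairs consisting of a branch $\tau\in\{0,1\}^{2\delta}$ and a choice between $l_\tau$ and $h_\tau$. Let $W$ be the chosen endpoint. Then there is a linear problem (1.1) with a Pareto solution at which MOMPEC-Z-CQ holds, $|\beta|=2\delta$, $\dim\Lambda\le\delta$, and some branch $\sigma$ satisfies

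$$\Pr\big(W\in[l_\sigma,h_\sigma]\big)\le\pi_\delta.$$

In particular, no fixed list of fewer than $1/\pi_\delta$ such pairs serves all branches of all these problems.

*Proof.* Let $K=[-2,2]^\delta$. For each coordinate take the two pairs

$$(t_i-1,\ -t_i-1),\qquad(1-t_i,\ 1+t_i).$$

The four choices restrict $t_i$ to $\{1\}$, $[1,2]$, $[-2,-1]$ or $\{-1\}$. Thus the system is complete, and every $\omega\in\{-1,1\}^\delta$ is pinned.

The function $\varphi(t)=\sum_i5^it_i$ is injective on $\{-2,-1,1,2\}^\delta$. Suppose that $\omega$ has $k$ negative coordinates. For a uniformly random branch, the minimum of $\varphi$ equals $\varphi(\omega)$ with probability $2^{-\delta-k}$. The maximum equals $\varphi(\omega)$ with probability $2^{-\delta-(\delta-k)}$.

Now interchange the two functions in each pair independently with probability $1/2$. Independently, choose $\omega$ uniformly from $\{\omega^0,-\omega^0\}$, where $\omega^0$ has $\lfloor\delta/2\rfloor$ negative coordinates. For any fixed branch and endpoint, the probability of obtaining $\varphi(\omega)$ is exactly $\pi_\delta$. Hence, for some choice of interchanges and of $\omega$, the given distribution obtains $\varphi(\omega)$ with probability at most $\pi_\delta$. Lemma 3.5 supplies the required problem.

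For the last assertion, use the uniform distribution on the list. $\Box$

The system just used has only $2^\delta$ pinned points. We next construct one with more.

**Lemma 3.10.** There is a complete paired system in dimension five, with $K$ a polytope, that has at least $33$ pinned points.

*Proof.* We work in the affine space $H:=\{s\in\mathbb R^6\mid\sum_ks_k=1\}$. For a small $\varepsilon>0$, define linear functions $Y_1,\dots,Y_6$ by

$$Y(s)=\begin{pmatrix}
0&-2\varepsilon&-1&-1&-1&-3\\
-\varepsilon^2&-\varepsilon&-1&-2&-4&-11\\
-1&\varepsilon&1&-1&-6&-26\\
-26&-6&-1&1&\varepsilon&-1\\
-11&-4&-2&-1&-\varepsilon&-\varepsilon^2\\
-3&-1&-1&-1&-2\varepsilon&0
\end{pmatrix}s .$$

The first six pairs are $(s_k,Y_k)$. We identify a choice from these pairs with a set $T\subseteq\{1,\dots,6\}$. Its inequalities are

$$Y_k\ge0\quad(k\in T),\qquad s_k\ge0\quad(k\notin T). \tag{3.3}$$

The construction is invariant under the reflection $k\mapsto7-k$. All vectors $p^I$ below have positive coordinate sum, and we identify each with its positive multiple in $H$. A superscript $ij$ denotes the integer interval $[i,j]$.

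*Step 1. A point for every $T$.* Direct substitution gives the following table.

| Vector | Sets $T$ for which it satisfies (3.3) |
|---|---|
| $p^{11}=(1,0,0,0,0,0)$ | $\emptyset,\ \{1\}$ |
| $p^{12}=(1,-\varepsilon,0,0,0,0)$ | $\{2\},\ \{1,2\}$ |
| $p^{23}=(0,1,-\varepsilon,0,0,0)$ | $\{3\},\ \{2,3\}$ |
| $p^{13}=(-\varepsilon,1,-2\varepsilon,0,0,0)$ | $\{1,3\},\ \{1,2,3\}$ |
| $p^{34}=(0,0,1,1,0,0)$ | $\{3,4\}$ |

Together with their reflections, these are nine vectors, which we call *short*.

We also use eight *long* vectors. At $\varepsilon=0$, they are the following five and the reflections $p^{35},p^{36},p^{26}$.

| Vector $p^{ij}$ | $(Y_i,\dots,Y_j)$ at $p^{ij}$ |
|---|---|
| $p^{24}=(0,-1,4,-2,0,0)$ | $(0,6,0)$ |
| $p^{14}=(-1,4,1,-1,0,0)$ | $(0,1,3,0)$ |
| $p^{25}=(0,-3,4,4,-3,0)$ | $(0,18,18,0)$ |
| $p^{15}=(-1,2,1,1,-2,0)$ | $(0,5,13,14,0)$ |
| $p^{16}=(-1,1,1,1,1,-1)$ | $(0,4,21,21,4,0)$ |

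In each case, the minor of the matrix in rows and columns $i,j$ is nonzero at $\varepsilon=0$. For small $\varepsilon$, we can therefore adjust $s_i$ and $s_j$ continuously so that $Y_i=Y_j=0$ still holds. The inequalities $s_k>0$ and $Y_k>0$ for $i<k<j$ persist.

Thus a long vector $p^{ij}$ satisfies (3.3) whenever $\min T=i$ and $\max T=j$. These are exactly the sets $T$ not covered by the first table and its reflection. Each $p^I$ has support $I$, so the seventeen points are distinct.

*Step 2. Five points are pinned in $H$.* We have

$$\begin{aligned}
Y_1&=-2\varepsilon s_2-s_3-s_4-s_5-3s_6,\\
Y_2+Y_3&=-(1+\varepsilon^2)s_1-3s_4-10s_5-37s_6,\\
Y_3+Y_4&=-27s_1-(6-\varepsilon)s_2-(6-\varepsilon)s_5-27s_6.
\end{aligned}$$

For $T=\{1\},\{2,3\},\{3,4\}$, these identities and (3.3) force $s_k=0$ outside $T$ and $Y_k=0$ on $T$. The only solutions in $H$ are $p^{11}$, $p^{23}$ and $p^{34}$, respectively. Reflection gives $p^{66}$ and $p^{45}$.

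*Step 3. The other twelve points are exposed.* Define

$$\begin{aligned}
g^{12}&=\varepsilon s_1+s_2+s_3+s_4+s_5+s_6,\\
g^{13}&=-6Y_1-Y_3-4s_4-11s_5-43s_6,\\
g^{24}&=-4Y_2-Y_4-25s_1-15s_5-44s_6,\\
g^{14}&=-11Y_1-Y_4-10s_5-33s_6,\\
g^{25}&=-Y_2-Y_5-10s_1-10s_6,\\
g^{15}&=-2Y_1-Y_5-5s_6,\\
g^{16}&=-Y_1-Y_6,
\end{aligned}$$

and define $g^{56},g^{46},g^{35},g^{36},g^{26}$ by reflection. For $\varepsilon\le1$, the function $g^{12}$ equals $-Y_2/\varepsilon$ minus a nonnegative combination of $s_3,\dots,s_6$. Hence, in all twelve cases,

$$g^I(p^I)=0,\qquad\text{and (3.3) with }T=I\text{ implies }g^I\le0. \tag{3.4}$$

We claim that, for small $\varepsilon>0$, each $g^I$ is positive at the other sixteen points. At $\varepsilon=0$, the coefficients and the values at the long vectors are as follows.

| | Coefficients | $p^{24}$ | $p^{35}$ | $p^{14}$ | $p^{36}$ | $p^{25}$ | $p^{15}$ | $p^{26}$ | $p^{16}$ |
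|---|---|---|---|---|---|---|---|---|---|
| $g^{12}$ | $(0,1,1,1,1,1)$ | 1 | 1 | 4 | 3 | 2 | 2 | 1 | 3 |
| $g^{13}$ | $(1,0,5,3,1,1)$ | 14 | 1 | 1 | 1 | 29 | 5 | 9 | 7 |
| $g^{24}$ | $(1,6,5,7,1,1)$ | 0 | 17 | 21 | 5 | 27 | 21 | 1 | 17 |
| $g^{14}$ | $(26,6,12,10,1,1)$ | 22 | 15 | 0 | 1 | 67 | 6 | 11 | 2 |
| $g^{25}$ | $(1,4,3,3,4,1)$ | 2 | 2 | 15 | 15 | 0 | 5 | 5 | 12 |
| $g^{15}$ | $(11,4,4,3,2,1)$ | 6 | 2 | 6 | 6 | 10 | 0 | 2 | 1 |
| $g^{16}$ | $(3,1,2,2,1,3)$ | 3 | 3 | 1 | 1 | 10 | 1 | 1 | 0 |

At $\varepsilon=0$, the short vectors are nonnegative and nonzero. Continuity therefore proves the claim except in two cases and their reflections. In these cases, $g^{12}(p^{11})=\varepsilon$ and $g^{13}(p^{23})=6\varepsilon$. This proves the claim, and we fix a suitable $\varepsilon$.

*Step 4. Six points are replaced by cubes.* Let $I=[i,j]$ with $j-i\ge3$. By the nonzero minor in Step 1, the affine space

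$$F_I:=\{s\in H\mid s_k=0\ (k\notin I),\ Y_i=Y_j=0\}$$

has dimension $n_I:=j-i-2$. The function $g^I$ vanishes on it. Choose affine functions $t_1^I,\dots,t_{n_I}^I$ on $H$ that restrict to coordinates on $F_I$ with origin $p^I$. For $\omega\in\{-1,1\}^{n_I}$, let $p^{I,\omega}\in F_I$ be the point with coordinates $\rho\omega$.

Replace each of these six points $p^I$ by the $2^{n_I}$ points $p^{I,\omega}$. Take $\rho>0$ so small that the supports and all strict inequalities of Steps 1 and 3 are preserved. Three of the intervals have $n_I=1$, two have $n_I=2$, and one has $n_I=3$. We obtain

$$11+3\cdot2+2\cdot4+8=33$$

distinct points. Let $K$ be their convex hull.

For each of the six intervals and each $1\le k\le n_I$, add the pair

$$\big(\,t_k^I-\rho+Cg^I,\ \ -t_k^I-\rho+Cg^I\,\big). \tag{3.5}$$

By Step 3, we can take $C>0$ so large that both functions are positive at all of the 33 points other than the points $p^{I,\omega}$.

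*Step 5. The system is complete and all 33 points are pinned.* A branch consists of a set $T$ and a sign vector $\omega^I$ for each of the six intervals. Let $p^I$ be the vector assigned to $T$ in Step 1. If it was not replaced, it satisfies all inequalities of the branch. Otherwise $p^{I,\omega^I}$ does. Thus the system is complete.

The five points of Step 2 remain pinned. For any of the other twelve intervals $I$, take a branch with $T=I$. By (3.4) and Step 3, its solutions lie in $K\cap\{g^I=0\}$. If $p^I$ was not replaced, this set is $\{p^I\}$. Otherwise it is the cube with vertices $p^{I,\omega}$. On this cube, the inequalities chosen from (3.5) read $\omega_k^It_k^I\ge\rho$, and they leave only $p^{I,\omega^I}$. $\Box$

**Theorem 3.11.** Let $\delta\ge1$ and $2\le r\le\delta+1$. There is a problem (1.1) with $r$ objectives and linear data, and a Pareto optimal solution $\bar z$ satisfying MOMPEC-Z-CQ and $\dim\Lambda\le\delta$, with at least

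$$33^{\lfloor\delta/5\rfloor}\,2^{\delta\bmod5}$$

forced weight vectors. In particular, $N(\bar z)$ is at least this number. For $r=\delta+1$, MPEC-LICQ holds as well.

The same lower bound holds for $r=2$ under MPEC-LICQ, with one linear objective and one objective that is a maximum of $\delta$ linear functions.

*Proof.* Take the Cartesian product of $\lfloor\delta/5\rfloor$ copies of the system in Lemma 3.10 and $\delta\bmod5$ copies of the interval $[-1,1]$ with the pair $(t-1,-t-1)$. Each factor keeps its own pairs. The product is complete, and products of pinned points are pinned. Choose an affine function $\varphi$ that is injective on these points, and apply Lemma 3.5. The resulting forced weights have distinct first components.

For the last assertion, start with the problem having $\delta+1$ objectives, and replace them by $c_1$ and $\tilde c_2:=\max_{k\ge2}c_k$. Take $\partial^*\tilde c_2=\{\nabla c_2,\dots,\nabla c_{\delta+1}\}$. The coefficient comparison in Lemma 3.5 now gives the multipliers

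$$\big((t_1,1-t_1),\,f^0(t),\,f^1(t)\big),\qquad t\in K.$$

Hence the forced weights remain distinct. The origin is still Pareto optimal, because $t_1c_1+(1-t_1)\tilde c_2\ge\langle\lambda(t),c\rangle$ for $t\in K$. Finally, $Q=\mathcal L$ by positive homogeneity, and the constraints are unchanged. $\Box$

## 4 Conclusion

Under (P) and MOMPEC-GA-CQ, consider biobjective problems whose multiplier set has dimension at most $\delta$. The worst-case number of positive weight vectors needed to serve all branches lies between $33^{\lfloor\delta/5\rfloor}2^{\delta\bmod5}$ and $2^{3\delta/2}$. Its exponential growth rate is therefore at least $33^{1/5}>2$ and at most $2\sqrt2$. For weights obtained as endpoints on branches chosen independently of the data, the optimal success probability is exactly $\pi_\delta$.

We have not determined the growth rate itself, nor whether $2^\delta$ already fails for some $\delta<5$. For three or more objectives, our upper bound covers only the forced weights. Whether $2^{3\delta/2}$ weight vectors always serve all branches in that case is left open.
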